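\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\bigo}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\ex}{ex}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Graph Partitioning with Supermodular Demands:\\ A Boxing Theorem for Minor-Free Graphs and its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider graph partitioning in which a demand may involve any number of vertices or, more generally, in which the demand inside a cluster is a supermodular function. The classical example is \textsc{Steiner Multicut}, where each of $k$ terminal groups must be split. It has an $\bigo(\log k)$-approximation on trees, but the best ratio known for planar graphs, and even for series-parallel graphs, is $\bigo(\log k\log n)$.

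Our main result is a \emph{boxing theorem}. Every capacitated $K_h$-minor-free graph with a root $s$ has a family of $\bigo_h(n)$ vertex sets avoiding $s$, computable in polynomial time, such that every set avoiding $s$ is covered by members whose total boundary is $\bigo_h(1)$ times its own. In particular, single-sink flows in these graphs have a congestion approximator of linear size and constant quality.

We deduce that partitioning a minor-free graph under any hereditary constraint reduces to a covering problem with only a constant loss. This gives an $\bigo_h(\log k)$-approximation for \textsc{Steiner Multicut}. For all supermodular demands, it gives a bi-criteria $\bigo_h(1+\log\frac{1-\rho}{\eta-\rho})$-approximation for \textsc{Graph Partitioning with Demands}, and $\bigo_h(1)$-approximations for \textsc{Hierarchical Clustering with Demands} and \textsc{Generalized Conductance}.

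Unless $\mathrm{P}=\mathrm{NP}$, both logarithmic ratios are optimal up to a constant factor, already on stars. The boxing theorem itself fails for general graphs, where constant quality can require $n^{\Omega(\log n)}$ sets.
\end{abstract}

\section{Introduction}

\textsc{Steiner Multicut} is the basic cut problem with demands on groups of vertices. Its input is a supply graph $G=(V,E,c)$ on $n$ vertices and groups $Q_1,\dots,Q_k\subseteq V$, each of size at least two. One looks for a cheapest set of edges after whose removal every component $S$ has $w(S)=0$, where
\begin{equation}\label{eq:groups}
w(S)=|\{i\colon Q_i\subseteq S\}|.
\end{equation}
On stars this contains \textsc{Set Cover}, and on trees a matching $\bigo(\log k)$-approximation is known \cite{NR,GNR}. Other graphs are handled by embedding them into trees, which costs a second logarithm. That loss is inherent in tree embeddings even for series-parallel graphs, and Mallek and Simonov \cite{MS} ask which graph classes allow a single logarithm.

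A similar gap appears in the work of Szyfelbein and Dereniowski \cite{SD} on partitioning and hierarchical clustering with demands between pairs of vertices. For general supply graphs they replace the demands by weighted degrees. This loses a constant for pairs, but for groups the loss grows with the group size. For supply trees they have another method. They fix a vertex and use \textsc{Maximum Coverage} to decide which subtrees to cut away from it. Coverage does not care how large the groups are. We ask how far beyond trees this second method reaches.

To see what it needs, write $\partial(X)$ for the capacity of the edges leaving $X$. A rooted tree has only $n-1$ proper subtrees, and every set $X$ avoiding the root can be covered by subtrees of total boundary at most $\partial(X)$. The cover may be much larger than $X$. This is harmless, because cutting more away from the root only lowers the demand in its component.

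We therefore call a family $\cB$ of subsets of $V-s$ a \emph{$\Gamma$-box family} for the root $s$ if for every $X\subseteq V-s$ there are \emph{boxes} $Y_1,\dots,Y_m\in\cB$ with
\[
X\subseteq Y_1\cup\dots\cup Y_m
\qquad\text{and}\qquad
\sum_{i=1}^m\partial(Y_i)\le\Gamma\cdot\partial(X).
\]
We refer to $\Gamma$ as its \emph{quality}.

\begin{theorem}[Boxing theorem]\label{thm:boxing}
For every $h$ there are a constant $\Gamma=\Gamma(h)$ and a deterministic polynomial-time algorithm that, given a $K_h$-minor-free graph with non-negative rational capacities and a root $s$, returns a $\Gamma$-box family with $\bigo_h(n)$ members.
\end{theorem}

For example, the least congestion with which supplies $p\ge0$ can be routed to $s$ is $\max_{X\subseteq V-s}p(X)/\partial(X)$. By the theorem it is determined within a factor $\Gamma$ by $\bigo_h(n)$ cuts that do not depend on $p$.

We apply the theorem to the problems of \cite{SD} in the following generality. A \emph{demand function} is a supermodular function $w\colon2^V\to\mathbb N$ with $w(\emptyset)=0$, given by a value oracle, and we put $W=w(V)$. Examples are pair demands, weighted versions of \eqref{eq:groups}, and convex functions of $|S|$.
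\begin{itemize}
\item \textsc{Graph Partitioning with Demands} (GPD) with budget $B=\rho W$ asks for a cheapest edge set after whose removal every non-singleton component has demand at most $B$. A \emph{bi-criteria} algorithm may use a larger budget $\eta W$, but is compared with the optimum for $\rho W$.
\item \textsc{Hierarchical Clustering with Demands} (HCD) asks for a hierarchy of clusters, from $V$ down to the singletons, that minimizes $\sum_e c(e)\,w(V_e)$. Here $V_e$ is the smallest cluster containing both ends of $e$.
\item \textsc{Generalized Conductance} (GC) asks for a set $S$ minimizing $\partial(S)/(g(S)\,g(V\setminus S))$, where $g(S)=W-w(V\setminus S)$ is the demand touching $S$. A ratio with denominator zero is infinite.
\end{itemize}

\subsection{Our results and techniques}

Our bounds are collected in Table~\ref{tab:results}. All the algorithms are deterministic.

\begin{table}[t]
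\centering\small
\begin{tabular}{lllll}
\hline
Problem & Supply graph & Type & Bound & Reference\\
\hline
Box families & Minor-free & Upper & quality $\bigo_h(1)$, size $\bigo_h(n)$ & Theorem~\ref{thm:boxing}\\
\textsc{Steiner Multicut} & Minor-free & Upper & $\bigo_h(1+\log k)$ & Corollary~\ref{cor:gpd}\\
GPD & Minor-free & Upper & $\bigo_h(1+\log\frac{1-\rho}{\eta-\rho})^*$ & Corollary~\ref{cor:gpd}\\
GPD & Minor-free & Upper & $\bigo_h(1+\log W)$ & Corollary~\ref{cor:gpd}\\
HCD, GC & Minor-free & Upper & $\bigo_h(1)$ & Theorem~\ref{thm:hcd}\\
Box families & General & Lower & size $n^{\Omega(\log n)}$ for constant quality & Theorem~\ref{thm:general}\\
GPD & Star & Lower & $(\ln\frac{1-\rho}{\eta-\rho})^*$ unless $\mathrm{P}=\mathrm{NP}$ & Theorem~\ref{thm:star}\\
\hline
\end{tabular}
\caption{Results for supermodular demands. Bounds marked $^*$ are bi-criteria.}
\label{tab:results}
\end{table}

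The proof of the boxing theorem removes from $X$ a piece that lies in one box $Y$, in such a way that $\partial(X)$ drops by $\Omega(\partial(Y))$. It has three ingredients. The first, valid in every graph, enlarges a given set to a short chain of \emph{hulls}. For every $X$, one of these hulls cuts through $X$ at a cost much smaller than $\partial(X)$. The second gives, for each scale $\lambda$, a partition into singletons and parts of boundary $\bigo(\lambda)$ that cuts only $\bigo(\lambda)$ capacity inside any set of boundary at most $\lambda$. Our boxes are the hulls of these parts. The third ingredient finds in $X$ a subset $A$ that is loosely attached to the rest of $X$ and has no cheap balanced cut. At the scale of $A$, boundedly many parts nearly separate $A$. Their hulls cut through $A$ cheaply, so one of them must contain most of the boundary that $A$ shares with $X$.

Boxes control the component of one root, whereas a partitioning problem constrains all components. We close this gap with a linear program in which every vertex serves as a root, in the spirit of the anchored relaxation of \cite{SD}. The outcome is a reduction from partitioning to covering that works for every hereditary constraint (Theorem~\ref{thm:reduction}). For supermodular demands the covering problem is submodular cover, and the ratios in the table follow. For pair demands, constant ratios for HCD and GC on minor-free graphs already follow from \cite{SD} and \cite{KPR}. The new point is that the constant is the same for all demand functions.

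Appendix~\ref{app:hardness} contains the lower bounds. Together with Theorem~\ref{thm:boxing}, the first shows that a minor-closed class has box families of polynomial size and constant quality exactly when it is not the class of all graphs.

Our constant $\Gamma(h)$ is very large, even for planar graphs. The boxes need not form a laminar family, and we do not know whether they can be made to.

\subsection{Related work}

Klein, Plotkin, Rao and Tardos \cite{KPRT} gave an $\bigo(\log^3(kt))$-approximation for \textsc{Steiner Multicut} with groups of size at most $t$. Nagarajan and Ravi \cite{NR} obtained $\bigo(\log k\log n)$, and Gupta, Nagarajan and Ravi \cite{GNR} replaced $n$ by the number of terminals. Schwartz and Sharoni \cite{SS} do better when the groups are small. Mallek and Simonov \cite{MS} obtain a single logarithm for series-parallel graphs of bounded depth and for graphs with polynomially many spanning trees. The last four papers treat the more general \textsc{Requirement Cut}. Our result is for the case where every requirement is two.

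The objective of HCD extends that of Dasgupta \cite{Das}. Charikar and Chatziafratis \cite{CC} treat functions of the cluster size, with a ratio that depends on the growth of the function. For pair demands, \cite{SD} gives $\bigo(\sqrt{\log n})$-approximations for HCD, GC and bi-criteria GPD with fixed $\rho<\eta$, and rules out constant ratios on general graphs under the Small-Set Expansion Hypothesis. For GPD on trees it gives the bi-criteria ratio $\lceil\ln\frac{1-\rho}{\eta-\rho}\rceil$, which we extend, up to a constant, to minor-free graphs and supermodular demands.

The usual way to transfer cut algorithms from trees to graphs is R\"acke's decomposition \cite{Rac}. It loses $\bigo(\log n)$, and this loss occurs even on planar graphs (see \cite{BFK}). Naves, Shepherd and Xia \cite{NSX} obtain a tree of constant quality for outerplanar graphs. These results preserve cuts, while we only cover them. Our terminology comes from Gustin's boxing inequality \cite{Gus}: a bounded smooth domain in Euclidean space can be covered by balls whose total surface area is at most a constant times its own. The sources of individual techniques are credited where we use them.

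\section{Preliminaries}

Graphs are simple and undirected, and capacities are non-negative integers unless stated otherwise. For $X\subseteq V$, let $E[X]$ be the set of edges inside $X$ and $\delta(X)$ the set of edges leaving it. For disjoint sets, $c(X,Y)$ is the capacity between them. For $X\subseteq P$ we write $\partial_P(X)=c(X,P\setminus X)$, so that $\partial=\partial_V$. The function $\partial$ is submodular. A vertex set is \emph{connected} if it induces a connected graph. For edge lengths $x\ge0$, we write $\dist_x$ for the shortest-path distance and $c\cdot x=\sum_ec(e)x_e$.

A demand function $w$ is monotone, and $g(S)=W-w(V\setminus S)$ is monotone and submodular with $g(\emptyset)=0$. Throughout, $h$ is fixed, and running times are polynomial in $\log W$ and in the bit size of the graph. A $K_h$-minor-free graph has $\bigo_h(n)$ edges \cite{Mad}. We use two more facts about such graphs.

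\begin{theorem}[Klein, Plotkin and Rao \cite{KPR}]\label{thm:kpr}
There is an integer $\beta=\beta(h)\ge1$ with the following property. Given a capacitated $K_h$-minor-free graph, lengths $x\ge0$ and $\Delta>0$, one can find in deterministic polynomial time a partition of its vertices such that $\dist_x(u,v)\le\Delta$ within each part and the edges between parts have capacity at most $(\beta/\Delta)\,c\cdot x$.
\end{theorem}

\begin{theorem}[DeVos et al.\ \cite{DDO}]\label{thm:fragile}
For all $h$ and $j\ge2$ there is an integer $\tau=\tau(h,j)\ge1$ such that the edges of every $K_h$-minor-free graph can be split into $j$ classes so that deleting any one class leaves treewidth less than $\tau$.
\end{theorem}

Every tree decomposition has a bag that is a balanced separator. Thus, for any capacities and non-negative vertex weights, we can delete at most a $1/j$ fraction of the capacity and at most $\tau$ vertices so that each remaining component has at most half of the total weight. We use Theorem~\ref{thm:fragile} in this form, and only in the analysis.

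\section{Warm Up: Subtrees and Hulls}

\subsection{Supply trees}

In a tree rooted at $s$, let $Y_e$ be the vertex set below the edge $e$, so that $\partial(Y_e)=c(e)$. If $s\notin X$, the path from any vertex of $X$ to $s$ uses an edge of $\delta(X)$. The sets $Y_e$ with $e\in\delta(X)$ therefore cover $X$, and the subtrees form a $1$-box family.

\subsection{General graphs}

In other graphs, removing a box $Y$ from $X$ creates new boundary between $Y$ and $X\setminus Y$. The next lemma makes this new boundary small for all $X$ at once. Its proof resembles the construction of lexicographically optimal flows \cite{Meg}. For a non-empty set $D\subseteq V-s$, let $\mc(D)=\min\{\partial(Y)\colon D\subseteq Y\subseteq V-s\}$.

\begin{lemma}\label{lem:hull}
In any graph, given $D$ and a fixed integer $M\ge1$, one can compute in polynomial time sets $D\subseteq Y_1\subseteq\dots\subseteq Y_M\subseteq V-s$, called the \emph{hulls} of $D$, such that $\partial(Y_j)\le2^j\mc(D)$ and
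\[
\sum_{j=1}^Mc(Y_j,X\setminus Y_j)\le2\,\partial(X)\qquad\text{for every }X\subseteq V-s.
\]
\end{lemma}
\begin{proof}
Discard the edges of capacity zero. We maintain a set $Y$ with $D\subseteq Y\subseteq V-s$, a flow $f$ of value $\mc(D)$ from $D$ to $s$, and a number $t$. Call an edge \emph{exterior} to $Y$ if it has no end in $Y$. The invariant is that each $e\in\delta(Y)$ carries at least $t\,c(e)$ out of $Y$, and each exterior edge $e$ has $|f(e)|\le t\,c(e)$. A maximum flow and a minimum cut satisfy it with $t=1$.

Phase $j$, for $j=1,\dots,M$, repeats the following step. Keeping $f$ fixed on all other edges, reroute it on the exterior edges so as to minimize their largest congestion $t'$. Then $t'\le t$, and there are two cases.
\begin{enumerate}
\item If $t'\le2^{-j}$, set $t=2^{-j}$ and $Y_j=Y$, and end the phase.
\item Otherwise, apply the max-flow min-cut theorem in $G[V\setminus Y]$, with the flow arriving from $Y$ as the supply. It gives a non-empty set $Z\subseteq V\setminus(Y+s)$ such that every exterior edge $e$ leaving $Z$ carries exactly $t'c(e)$ out of $Z$. Replace $Y$ by $Y\cup Z$ and $t$ by $t'$.
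\end{enumerate}
Both cases preserve the invariant, and $t$ never increases. There are at most $n+M$ steps. Each multiplies a common denominator of the flows on $\delta(Y)$ by an integer at most $c(E)$, so the running time is polynomial.

The flow on an edge does not change once the edge stops being exterior. Hence, for every $j$, the final flow $f$ carries at least $2^{-j}c(e)$ outwards on each $e\in\delta(Y_j)$, and it has $|f(e)|\le2^{-j}c(e)$ on each edge exterior to $Y_j$. The first property gives $2^{-j}\partial(Y_j)\le\mc(D)$.

Now fix $X$. The set $X\setminus Y_j$ contains neither a source nor $s$. All flow that enters it from $Y_j$ must therefore leave through edges of $\delta(X)$ exterior to $Y_j$, so
\[
c(Y_j,X\setminus Y_j)\le2^j\sum_{\substack{e\in\delta(X)\\ e\text{ exterior to }Y_j}}|f(e)|.
\]
Sum this over $j$. If $i$ is the last index for which $e$ is exterior to $Y_i$, then $e$ contributes at most $\sum_{j\le i}2^j\cdot2^{-i}c(e)\le2c(e)$.
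\end{proof}

\section{The Boxing Theorem}

In this section $G$ is $K_h$-minor-free. We may assume that it is connected and has positive integer capacities. Indeed, we can scale the capacities, delete the edges of capacity zero, and make every component not containing $s$ a box of boundary zero.

\subsection{Partitions that are sparse at a given scale}

Put $\kappa=40\beta$.

\begin{lemma}\label{lem:partition}
For every integer $\lambda\ge1$ one can compute in polynomial time a partition $\cP_\lambda$ of $V$, with $\{s\}$ as a part, such that the following hold, where $F$ is the set of edges between different parts.
\begin{enumerate}
\item[(i)] Every non-singleton part $C$ has $\partial(C)\le\kappa\lambda$.
\item[(ii)] Every $X\subseteq V-s$ with $\partial(X)\le\lambda$ has $c(F\cap E[X])\le\kappa\lambda$.
\end{enumerate}
\end{lemma}

The proof is a local search whose uncrossing step is of the kind used by Svitkina and Tardos \cite{ST}. Improving moves are found with the following rooted form of the small-set expansion algorithm of Bansal et al.\ \cite{BFK}. Its proof is deferred to Appendix~\ref{app:dense}.

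\begin{lemma}\label{lem:dense}
Let $d\colon V\to\mathbb N$ and integers $\lambda,T\ge1$ be given. If some $X\subseteq V-s$ has $\partial(X)\le\lambda$ and $d(X)=T$, then one can find in polynomial time a set $Z\subseteq V-s$ with $0<d(Z)\le2T$ and $\partial(Z)\le10\beta\lambda\,d(Z)/T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
We first obtain the constant $20\beta$ in place of $\kappa$, in time polynomial in $c(E)$. Start with the partition into singletons, which satisfies (i). For the current partition, let $d(v)$ be the capacity of the edges of $F$ at $v$. Run Lemma~\ref{lem:dense} for every integer $T$ with $20\beta\lambda<T\le2c(E)$. If some $X$ violates (ii), then $d(X)$ lies in this range, and we find a set $Z\subseteq V-s$ with
\[
\partial(Z)\le20\beta\lambda\qquad\text{and}\qquad2\,\partial(Z)<d(Z).
\]
So if no such set is found, we stop.

Otherwise, for each part $C$ let $a_C=c(C\cap Z,C\setminus Z)$ and $b_C=d(C\cap Z)$. Then
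\[
\partial(C\setminus Z)=\partial(C)+a_C-b_C,\qquad\sum_Ca_C\le\partial(Z),\qquad\sum_Cb_C=d(Z).
\]
Obtain $Z'$ from $Z$ by discarding $C\cap Z$ whenever $a_C>b_C$. Each discard removes at least $a_C$ from the boundary and adds at most $b_C$, so $\partial(Z')\le\partial(Z)$. Make $Z'$ a new part and replace every old part $C$ by $C\setminus Z'$, dropping empty sets. No old part gains boundary, so (i) still holds. The sum of the boundaries of all parts changes by
\[
\partial(Z')+\sum_{C\colon a_C\le b_C}(a_C-b_C)\le\partial(Z)+\sum_C(a_C-b_C)\le2\,\partial(Z)-d(Z)<0.
\]
This sum is an integer between $0$ and $2c(E)$, which bounds the number of steps.

To get polynomial time, let $m=|E|$ and run this procedure at scale $2m$ with the capacities
\[
c'(e)=\min\{\lceil m\,c(e)/\lambda\rceil,\ 40\beta m+1\}.
\]
An edge set of $c$-capacity at most $\lambda$ has $c'$-capacity at most $2m$. An edge set of $c'$-capacity at most $40\beta m$ has $c$-capacity at most $40\beta\lambda$. This gives (i) and (ii).
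\end{proof}

\subsection{A loosely attached expander}

The next lemma is needed only in the analysis. It is essential that the expansion is a constant, whereas the usual expander decompositions lose a logarithmic factor (see \cite{Cha} for the minor-free case). We combine minimal sparse sets, as used by Oveis Gharan and Trevisan \cite{OT}, with the growth of a clique minor around nested regions, as in Alon, Seymour and Thomas \cite{AST}.

\begin{lemma}\label{lem:ear}
Let $X\subseteq V$ be connected, and let $\pi\colon X\to\mathbb N$ have $\pi(X)>0$. There is a set $A\subseteq X$ with $\partial_X(A)<\pi(A)/4$ such that
\begin{equation}\label{eq:expansion}
\partial_A(Z)\ge4^{-h}\min\{\pi(Z),\pi(A\setminus Z)\}\qquad\text{for every }Z\subseteq A.
\end{equation}
\end{lemma}
\begin{proof}
Let $\phi_i=4^{-i-1}$. We construct connected sets $X=P_0\supset P_1\supset\cdots$ of positive weight. Call $Z\subseteq P_{i-1}$ \emph{$i$-light} if $\partial_{P_{i-1}}(Z)<\phi_i\pi(Z)$. Both sides of this inequality are additive over the components of $Z$, so a light set has a light component. If $P_{i-1}$ cannot be split into two $i$-light sets, we stop with $A=P_{i-1}$.

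Otherwise, take such a split, and let $Z_1$ be a light component of the side of smaller weight. The set $P_{i-1}\setminus Z_1$ has the same boundary and at least the same weight, so it has a light component $Z_2$. The set $P_{i-1}\setminus Z_2$ contains $Z_1$, and its boundary in $P_{i-1}$ is part of that of $Z_1$. It is therefore light, and its complement $Z_2$ is connected. Let $P_i$ be an inclusion-minimal subset of $P_{i-1}\setminus Z_2$ that is $i$-light and for which $S_i=P_{i-1}\setminus P_i$ is connected. Then $S_i$ contains the $i$-light set $Z_2$. Every component of $P_i$ has a neighbor in $S_i$, so a light component of $P_i$ also has a connected complement. By minimality, $P_i$ is connected.

We record two more consequences of minimality.
\begin{enumerate}
\item[(a)] \emph{Every $Z\subseteq P_i$ has $c(Z,S_i)\le\phi_i\pi(Z)+\partial_{P_i}(Z)$.}

By additivity we may assume that $Z$ is connected, and we may also assume that it has a neighbor in $S_i$. Then $S_i\cup Z$ is connected, so $P_i\setminus Z$ is not light. That is,
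\[
c(P_i,S_i)-c(Z,S_i)+\partial_{P_i}(Z)\ge\phi_i(\pi(P_i)-\pi(Z)).
\]
Since $c(P_i,S_i)<\phi_i\pi(P_i)$, the claim follows.

\item[(b)] \emph{If $Z\subseteq P_i$ has $\partial_{P_i}(Z)<\phi_i\pi(Z)$, then $Z$ has a neighbor in $S_i$.}

Suppose not. Then $Z$ is $i$-light. Let $R$ be the component of $P_{i-1}\setminus Z$ containing $S_i$. The set $S_i$ has a neighbor in $P_i$, which lies outside $Z$, so $R\ne S_i$. Hence $P_{i-1}\setminus R$ is a proper subset of $P_i$ with a connected complement. It contains $Z$, and its boundary in $P_{i-1}$ is part of that of $Z$. So it is light, contradicting minimality.
\end{enumerate}

If $Z$ satisfies the hypothesis of (b), then (a) gives
\[
\partial_{P_{i-1}}(Z)\le\phi_i\pi(Z)+2\,\partial_{P_i}(Z)<3\phi_i\pi(Z)<\phi_{i-1}\pi(Z),
\]
which is the same hypothesis for $i-1$. By induction, $Z$ has a neighbor in each of $S_i,\dots,S_1$, and $\partial_X(Z)<\phi_0\pi(Z)=\pi(Z)/4$. This applies to $Z=P_i$ and to the $(i+1)$-light subset of $S_{i+1}$.

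Consequently, once $P_j$ has been constructed, the disjoint connected sets $S_1,\dots,S_j,P_j$ are pairwise adjacent and form a $K_{j+1}$ minor. The construction therefore stops with $A=P_j$ for some $j\le h-2$. We have $\partial_X(A)<\pi(A)/4$, trivially so if $j=0$. Since $\phi_{j+1}\ge4^{-h}$, the stopping rule gives \eqref{eq:expansion}.
\end{proof}

\subsection{The box family}

\begin{proof}[Proof of Theorem~\ref{thm:boxing}]
We use the following constants, which depend only on $h$:
\[
\phi=4^{-h},\qquad\tau=\tau(h,24\kappa/\phi),\qquad\varepsilon=\frac{\phi}{16\tau},\qquad M=\frac3\varepsilon,\qquad\Gamma=16\kappa\,2^M.
\]

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Construction of the box family}
$\cD\gets\{\{v\}\colon v\in V-s\}$\;
\For{$\lambda=1,2,4,\dots$ \textup{up to} $2c(E)$}{
Compute $\cP_\lambda$ by Lemma~\ref{lem:partition}\;
Add to $\cD$ every non-singleton part $C\in\cP_\lambda$ with $\partial(C)\ge\varepsilon\lambda/3$\;
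}
\textbf{return} the family $\cB$ consisting of the $M$ hulls of each set in $\cD$\;
\end{algorithm}

\medskip\noindent\emph{Size.} All boundary edges of a part added at scale $\lambda$ have capacity at most $\kappa\lambda$, and an edge is on the boundary of at most two parts of $\cP_\lambda$. The number of added parts is thus at most
\[
\sum_\lambda\frac{6}{\varepsilon\lambda}\sum_{e\colon c(e)\le\kappa\lambda}c(e)
=\frac6\varepsilon\sum_e\ \sum_{\lambda\ge c(e)/\kappa}\frac{c(e)}\lambda
\le\frac{12\kappa}{\varepsilon}|E|.
\]
Hence $|\cB|=\bigo_h(n)$.

\medskip\noindent\emph{Quality.} We show by induction on $\partial(X)$ that every $X\subseteq V-s$ has a cover of total boundary at most $\Gamma\,\partial(X)$. Only the empty set has boundary zero. If $X$ is disconnected, we apply the induction hypothesis to its components. If a superset of $X$ within $V-s$ has a smaller boundary, we apply it to that superset. So assume that neither happens. By submodularity, every $C\subseteq V-s$ then satisfies
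\begin{equation}\label{eq:closed}
\partial(C\cap X)\le\partial(C)+\partial(X)-\partial(C\cup X)\le\partial(C).
\end{equation}

For $v\in X$ let $\pi(v)=c(\{v\},V\setminus X)$. Take $A$ from Lemma~\ref{lem:ear} and put $L=\pi(A)$. Then $\partial(A)=L+\partial_X(A)\le5L/4$. Let $\lambda$ be the least power of two with $\lambda\ge\partial(A)$, so that $\lambda\le3L$.

In $G[A]$, contract every component of $A\cap C$ for every $C\in\cP_\lambda$, adding up vertex weights and parallel capacities. The resulting graph $H$ is $K_h$-minor-free. By Lemma~\ref{lem:partition}(ii), its total capacity is at most $3\kappa L$. Theorem~\ref{thm:fragile} gives an edge set $F_0$ with $c(F_0)\le\phi L/8$ and at most $\tau$ vertices of $H$ whose joint removal leaves components of weight at most $L/2$. Let $C_1,\dots,C_r$, where $r\le\tau$, be the parts that contain these vertices. For each $i$ we choose a set $Z_i$ with
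\begin{equation}\label{eq:Zi}
C_i\cap A\subseteq Z_i\subseteq A\qquad\text{and}\qquad\partial_A(Z_i)\le\varepsilon L,
\end{equation}
according to two cases.
\begin{enumerate}
\item $C_i$ is a singleton or $\partial(C_i)\ge\varepsilon\lambda/3$. Then $C_i\in\cD$. Lemma~\ref{lem:hull}, applied to the set $A$, gives a hull $Y^i\in\cB$ of $C_i$ with $c(Y^i,A\setminus Y^i)\le2\,\partial(A)/M\le\varepsilon L$. Put $Z_i=Y^i\cap A$. We have $\mc(C_i)\le\kappa\lambda$, either by Lemma~\ref{lem:partition}(i) or because $C_i$ is a singleton inside $A$. Thus $\partial(Y^i)\le3\kappa2^ML$.
\item Otherwise $\partial(C_i)<\varepsilon L$. Put $Z_i=C_i\cap A$. By \eqref{eq:closed}, $\pi(Z_i)\le\partial(C_i\cap X)<\varepsilon L$.
\end{enumerate}

We claim that $\pi(Z_i)>L/2$ for some $i$. If not, \eqref{eq:expansion} and \eqref{eq:Zi} give $\pi(Z_i)\le\varepsilon L/\phi$ for all $i$. The union $Z$ of these sets then has $\pi(Z)\le L/16$ and $\partial_A(Z)\le\phi L/16$. Delete from $G[A]$ the edges leaving $Z$ and the edges corresponding to $F_0$. Their total capacity is at most $3\phi L/16$. Each remaining component either lies in $Z$ or avoids $C_1,\dots,C_r$, so it has weight at most $L/2$. These components can be grouped into two sides, each of weight at least $L/4$. By \eqref{eq:expansion}, the capacity between the sides is at least $\phi L/4$, a contradiction.

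Fix $i$ with $\pi(Z_i)>L/2$. This $Z_i$ comes from the first case, so it lies in the box $Y^i$. Moreover,
\[
\partial(X\setminus Z_i)\le\partial(X)-\pi(Z_i)+\partial_X(A)+\partial_A(Z_i)
\le\partial(X)-\frac L2+\frac L4+\frac L{16}=\partial(X)-\frac{3L}{16}.
\]
Cover $X\setminus Z_i$ by the induction hypothesis and add $Y^i$. Since $\partial(Y^i)\le3\kappa2^ML=\Gamma\cdot3L/16$, the total boundary is at most $\Gamma\,\partial(X)$.
\end{proof}

\section{Applications of the Boxing Theorem}

The supply graph remains $K_h$-minor-free, but it need not be connected.

\subsection{From partitioning to covering}

Let $\cF\subseteq\cF'$ be families of subsets of $V$ that contain all singletons and are closed under taking subsets. Let $\OPT$ be the least capacity of an edge set whose removal leaves only components in $\cF$. The family $\cF'$ allows for bi-criteria guarantees and may equal $\cF$.

An instance of the \emph{covering problem at an anchor $a\in V$} is a list of sets $Y_1,\dots,Y_N$ with union $V-a$ and with non-negative prices. A sublist $I$ is feasible if $V\setminus\bigcup_{i\in I}Y_i\in\cF$. An \emph{$\alpha$-approximation} returns a sublist that leaves a member of $\cF'$, at a price at most $\alpha$ times that of the cheapest feasible sublist. The graph plays no role in this problem.

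\begin{theorem}\label{thm:reduction}
Suppose that the covering problem has a polynomial-time $\alpha$-approximation at every anchor that lies in a non-singleton member of $\cF$. Then one can find in polynomial time an edge set of capacity at most $4(\beta+1)\Gamma\alpha\cdot\OPT$ whose removal leaves only components in $\cF'$.
\end{theorem}
\begin{proof}
\emph{One anchor.} Given $a\in V$ and any rational capacities $q\ge0$ on $E$, we can find a set $S\in\cF'$ with $a\in S$ and
\begin{equation}\label{eq:anchored}
q(\delta(S))\le\Gamma\alpha\cdot\min\{q(\delta(S^*))\colon a\in S^*\in\cF\}.
\end{equation}
If $\{a\}$ is the only candidate for $S^*$, we return it. Otherwise we compute a box family for the capacities $q$ and the root $a$, give each box $Y$ the price $q(\delta(Y))$, and run the covering algorithm. The boxes covering $V\setminus S^*$ form a feasible sublist of price at most $\Gamma q(\delta(S^*))$. The set $S$ left by the returned sublist has boundary at most the price paid, which proves \eqref{eq:anchored}.

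\emph{All anchors.} We use approximate separation, as in \cite{CV,JMS}. Consider the following linear program, which has a variable $\theta_a\ge0$ and a vector $q_a\in\mathbb R_{\ge0}^E$ for every $a\in V$:
\[
\max\ \sum_a\theta_a\quad\text{subject to}\quad\sum_aq_a\le c,\qquad\theta_a\le q_a(\delta(S))\quad\text{whenever }a\in S\in\cF'.
\]
Fix $\Lambda>0$, add the constraint $\sum_a\theta_a=\Lambda$, and test feasibility with the ellipsoid method \cite{GLS}. At a query point that satisfies the explicit constraints, apply \eqref{eq:anchored} to each pair $(a,q_a)$ to get a set $S_a$. If some $S_a$ gives a violated constraint, return that constraint. Otherwise abort the run.

Let $C^*$ be an optimal edge set. The component of $a$ in $G\setminus C^*$ is a candidate in \eqref{eq:anchored}, so an abort implies
\[
\Lambda\le\sum_aq_a(\delta(S_a))\le\Gamma\alpha\sum_aq_a(C^*)\le\Gamma\alpha\cdot\OPT.
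\]
Start with $\Lambda_0=1/(2\beta+2)$ and double $\Lambda$ until a run does not abort. Then $\Lambda=\Lambda_0$ or $\Lambda\le2\Gamma\alpha\cdot\OPT$. That run produces polynomially many constraints under which the maximum is less than $\Lambda$. We solve the dual of this smaller program. It gives lengths $x\ge0$ with $c\cdot x<\Lambda$ and, for every $a$, an explicit distribution $z_a$ on sets $S\in\cF'$ containing $a$, such that
\[
\Pr_{S\sim z_a}[e\in\delta(S)]\le x_e\qquad\text{for all }e\in E.
\]

\emph{Rounding.} Apply Theorem~\ref{thm:kpr} with $\Delta=1/2$, at a cost of at most $2\beta\,c\cdot x$. Fix a part $U$ and any $a\in U$. A set that contains $a$ but not $v$ cuts every path between them, so
\[
\Pr_{S\sim z_a}[v\notin S]\le\dist_x(a,v)\le1/2\qquad\text{for all }v\in U.
\]
We split $U$ by a deterministic form of the rounding of Kleinberg and Tardos \cite{KT}. Let $R\ne\emptyset$ be the set of vertices of $U$ that are still unassigned. The inequality
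\[
\partial_R(S\cap R)\le2\sum_{e\in E[R]\colon e\cap S\ne\emptyset}c(e)x_e
\]
holds in expectation over $S\sim z_a$. Sets that miss $R$ contribute zero to both sides, and $S$ meets $R$ with positive probability. So the inequality holds for some $S$ in the support that meets $R$. Make $S\cap R\in\cF'$ a cluster, remove it from $R$, and repeat.

Each edge appears on the right-hand side at most once. The total cost is therefore at most $(2\beta+2)\,c\cdot x<(2\beta+2)\Lambda$. If $\Lambda=\Lambda_0$, this integer cost is zero. Otherwise it is at most $4(\beta+1)\Gamma\alpha\cdot\OPT$.
\end{proof}

\subsection{Graph Partitioning with Demands}

\begin{theorem}\label{thm:gpd}
Let $w$ be a demand function and let $0\le B\le B'<W$ be integers given in the input. One can find in polynomial time a solution of GPD with budget $B'$ whose cost is
\[
\bigo_h\left(1+\ln\frac{W-B}{B'-B+1}\right)
\]
times the optimum for budget $B$.
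\end{theorem}
\begin{proof}
Let $\cF$ consist of the singletons and the sets of demand at most $B$, and define $\cF'$ in the same way from $B'$. By Theorem~\ref{thm:reduction}, it suffices to solve the covering problem at anchors $a$ with $w(\{a\})\le B$. This is submodular cover, and we use the greedy algorithm \cite{Wol}.

The \emph{excess} of a sublist $I$ is
\[
\ex(I)=W-B-\min\Big\{W-B,\ g\Big(\bigcup_{i\in I}Y_i\Big)\Big\}.
\]
It is non-increasing and supermodular, and $I$ is feasible exactly when $\ex(I)=0$. While $\ex(I)>B'-B$, add the set with the least price per unit decrease of the excess. The final sublist leaves demand at most $B'$.

Let $p^*$ be the optimal price. By supermodularity, the decreases offered by the members of an optimal sublist sum to at least $\ex(I)$. Hence a step that lowers the excess from $u$ to $u'$ costs at most $p^*(u-u')/u$. Every step but the last has $u'\ge B'-B+1$ and costs at most $p^*\ln(u/u')$. The last step costs at most $p^*$. Summing gives $\alpha=1+\ln\frac{W-B}{B'-B+1}$.
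\end{proof}

\begin{corollary}\label{cor:gpd}
On $K_h$-minor-free graphs, the following ratios can be achieved in polynomial time:
\begin{enumerate}
\item $\bigo_h(1+\log k)$ for \textsc{Steiner Multicut} with $k$ groups;
\item $\bigo_h(1+\log W)$ for GPD with no violation of the budget;
\item $\bigo_h(1+\log\frac{1-\rho}{\eta-\rho})$ for bi-criteria GPD, for all $0\le\rho<\eta<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first two, take $B'=B$. In the first, $B=0$ and $w$ is given by \eqref{eq:groups}. For the third, take $B=\lfloor\rho W\rfloor$ and $B'=\lfloor\eta W\rfloor$, so that $\frac{W-B}{B'-B+1}\le\frac{W-B}{\eta W-B}\le\frac{1-\rho}{\eta-\rho}$.
\end{proof}

\subsection{Hierarchical clustering and generalized conductance}

\begin{theorem}\label{thm:hcd}
On $K_h$-minor-free graphs, HCD and GC have polynomial-time $\bigo_h(1)$-approximations for every demand function.
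\end{theorem}
\begin{proof}
The case of GC is deferred to Appendix~\ref{app:gc}. For HCD we follow the top-down argument of \cite{CC,SD}, which needs only that $w$ is monotone.

Let $U$ be a non-singleton cluster and put $r_U=w(U)$. If $r_U=0$, split $U$ into singletons at no cost. Otherwise apply Corollary~\ref{cor:gpd} to $G[U]$ with $\rho=1/2$ and $\eta=3/4$, and let $\gamma=\bigo_h(1)$ be its ratio. The children of $U$ are the components left by the returned edge set $C_U$.

Let $\ell(e)=w(V_e)$, where $V_e$ is taken in an optimal hierarchy. Delete from $G[U]$ the edges with $\ell(e)>r_U/2$. Every non-singleton component that remains lies in one optimal cluster of demand at most $r_U/2$. Hence $c(C_U)$ is at most $\gamma$ times the capacity of the deleted edges. The demands of our clusters containing a given edge decrease geometrically with ratio at most $3/4$. The cost of our hierarchy is therefore
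\[
\sum_Ur_U\,c(C_U)\le\gamma\sum_ec(e)\sum_{U\supseteq e\colon r_U<2\ell(e)}r_U\le8\gamma\sum_ec(e)\,\ell(e).\qedhere
\]
\end{proof}

\section*{Generative AI usage disclosure}

This paper, including its proofs, was produced by an AI system. It has not been refereed or machine-checked.

\appendix

\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:dense}}\label{app:dense}

\begin{proof}
Find $y\in[0,1]^V$ and lengths $x\ge0$ such that
\[
y_s=0,\qquad x_{uv}\ge|y_u-y_v|\quad(uv\in E),\qquad c\cdot x\le\lambda,\qquad\sum_vd(v)y_v=T,
\]
\begin{equation}\label{eq:spreading}
\sum_vd(v)\max\{0,\ y_u-\dist_x(u,v)\}\le T\,y_u\qquad(u\in V).
\end{equation}
With auxiliary variables for the distances and the maxima, this is a linear program of polynomial size. The indicator vectors of $X$ and $\delta(X)$ satisfy it.

For $t\in(0,1]$ let $U_t=\{v\colon t\le y_v\le2t\}$. There are $\bigo(n)$ distinct sets $U_t$, and none contains $s$. Partition each non-empty one by applying Theorem~\ref{thm:kpr} to $G[U_t]$ with $\Delta=\frac12\min_{u\in U_t}y_u\ge t/2$. If $Z$ is a part and $u\in Z$, then \eqref{eq:spreading} gives $d(Z)\,y_u/2\le Ty_u$. So $d(Z)\le2T$.

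A vertex $v$ lies in $U_t$ exactly when $t\in[y_v/2,y_v]$. Hence $\int_0^1d(U_t)\,dt=T/2$. For the same reason, an edge $uv$ lies in $\delta(U_t)$ for a set of values $t$ of length at most $\frac32x_{uv}$, and it lies in $E[U_t]$ only if $t\in[y_u/2,y_u]$. Therefore
\[
\int_0^1\sum_{Z\text{ part of }U_t}\partial(Z)\,dt
\le\int_0^1\Big(\partial(U_t)+\frac{4\beta}t\sum_{e\in E[U_t]}c(e)x_e\Big)dt
\le\Big(\frac32+4\beta\ln2\Big)\lambda\le5\beta\lambda.
\]
By averaging, some part $Z$ has $d(Z)>0$ and $\partial(Z)/d(Z)\le10\beta\lambda/T$.
\end{proof}

\subsection{Generalized conductance in Theorem~\ref{thm:hcd}}\label{app:gc}

\begin{proof}
Assume that the optimum is finite. Let $S^*$ attain it, and let $T=\min\{g(S^*),g(V\setminus S^*)\}\ge1$. The optimum is at least $\partial(S^*)/(TW)$. We run the following for every power of two $t\le W$ and keep the best set found. Consider the value with $T/2<t\le T$.

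Both sides of $S^*$ have demand at most $B=W-t$. Theorem~\ref{thm:gpd} with $B'=W-\lceil t/2\rceil$ returns an edge set $C$ with $c(C)=\bigo_h(\partial(S^*))$. Every component $P$ of $G\setminus C$ has $w(P)\le B'$. This includes the singletons, since each lies in a side of $S^*$. Thus $g(V\setminus P)\ge t/2$.

If some component has $g(P)\ge t/4$, let $S=P$. Otherwise, add components to an initially empty set $S$ until $g(S)\ge t/4$. By subadditivity we then have $g(S)<t/2$ and $g(V\setminus S)\ge W-t/2\ge t/2$.

In both cases, $g(S)$ and $g(V\setminus S)$ are at least $t/4$, and the larger of them is at least $W/2$. Since $\partial(S)\le c(C)$, the value of $S$ is at most $8c(C)/(tW)=\bigo_h(\partial(S^*)/(TW))$.
\end{proof}

\section{Hardness Results}\label{app:hardness}

The constructions below use rational numbers, which can be scaled to integers.

\subsection{Box families in general graphs}

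\begin{theorem}\label{thm:general}
For every integer $\Gamma\ge1$ there are arbitrarily large $n$ and rooted graphs on $n$ vertices in which every $\Gamma$-box family has $n^{\Omega_\Gamma(\log n)}$ members.
\end{theorem}

We need two standard facts. Let $\mu$ be the uniform measure on $\{\pm1\}^d$, and let $\mathbf x,\mathbf y$ be uniform points whose coordinate pairs are independent with correlation $r\in(0,1)$. The small-set expansion theorem \cite[Section~9.5]{OD} states that $\Pr[\mathbf x,\mathbf y\in Y]\le\mu(Y)^{2/(1+r)}$. Gaussian concentration \cite[Theorem~5.6]{BLM} states that an $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $\exp(-u^2/(2\ell^2))$.

\begin{proof}
Let $a=1/(8\Gamma)$. Choose $t$ so that a standard Gaussian exceeds $t-1$ with probability $a$, and let $p>0$ be the probability that it exceeds $t$. Put $u=ap/2$, and choose a rational $r\in(0,1)$ with $2(1-r^2)/u^2\le u$. None of these constants depends on $d$.

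The graph has vertex set $\{\pm1\}^d\cup\{s\}$ and capacities $c(xy)=\Pr[\mathbf x=x,\mathbf y=y]$ and $c(xs)=a2^{-d}$. Thus
\[
\partial(Y)=a\mu(Y)+\Pr[\mathbf x\in Y,\ \mathbf y\notin Y].
\]
By small-set expansion, $\partial(Y)\ge\mu(Y)/2$ whenever $\mu(Y)\le\mu_0:=2^{-(1+r)/(1-r)}$.

Let $N=\binom d2$, let $\xi\in\mathbb R^N$ be a standard Gaussian vector, and define
\[
Q(x)=N^{-1/2}\sum_{i<j}\xi_{ij}x_ix_j,\qquad X=\{x\colon Q(x)\ge t\}.
\]
Each $Q(x)$ is a standard Gaussian, so $\mathbb E\,\mu(X)=p$. Also $\mathbb E(Q(\mathbf x)-Q(\mathbf y))^2=2(1-r^2)$, and hence
\[
\Pr[Q(\mathbf x)\ge t>Q(\mathbf y)]\le\Pr[t\le Q(\mathbf x)\le t+u]+\Pr[|Q(\mathbf x)-Q(\mathbf y)|>u]\le2u=ap.
\]
So $\mathbb E\,\partial(X)\le2ap$. The variable $\mu(X)-2\Gamma\partial(X)$ is at most $1$ and has mean at least $p/2$. It is therefore positive with probability at least $p/2$.

When it is positive, any $\Gamma$-box family $\cB$ must contain a box $Y$ with $\mu(X\cap Y)>2\,\partial(Y)$. Such a box has $\mu(Y)>\mu_0$ and $\mu(X\cap Y)>2a\mu(Y)$.

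Now fix any $Y$ with $\mu(Y)>\mu_0$, and let $\Psi(\xi)$ be the average over $x\in Y$ of $\min\{1,\max\{0,Q(x)-t+1\}\}$. Then $\Psi\ge\mu(X\cap Y)/\mu(Y)$ and $\mathbb E\Psi\le a$. The monomials $x_ix_j$ are orthonormal, so the Cauchy--Schwarz inequality shows that $\Psi$ is $(\mu_0N)^{-1/2}$-Lipschitz. Hence $\mu(X\cap Y)>2a\mu(Y)$ has probability at most $\exp(-a^2\mu_0N/2)$. A union bound gives
\[
|\cB|\ge\frac p2\exp(a^2\mu_0N/2)=n^{\Omega_\Gamma(\log n)}.\qedhere
\]
\end{proof}

\subsection{Graph Partitioning with Demands on stars}

For every $\varepsilon>0$, it is NP-hard to approximate \textsc{Set Cover} with $k$ elements within $(1-\varepsilon)\ln k$ \cite{DS}. The reduction of \cite{NR} transfers this to \textsc{Steiner Multicut} on stars, so the first two ratios of Corollary~\ref{cor:gpd} are optimal up to a constant. For the third, we combine that reduction with the padding demand used in \cite{SD}.

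\begin{theorem}\label{thm:star}
Fix rationals $0\le\rho<\eta<1$ and a constant $\gamma<\ln\frac{1-\rho}{\eta-\rho}$. Unless $\mathrm{P}=\mathrm{NP}$, bi-criteria GPD has no polynomial-time $\gamma$-approximation, even on stars with demands given by weighted groups.
\end{theorem}
\begin{proof}
Given a \textsc{Set Cover} instance with $k$ elements, build a star with center $o$ and one leaf for each set, attached with capacity $1$. For each element, create a group of weight $1$ consisting of $o$ and the sets that contain the element. Add one more leaf $b$, attached with capacity larger than $\gamma$ times the number of sets, and a group $\{o,b\}$ of weight $\rho k/(1-\rho)$.

Then $W=k/(1-\rho)$, and the last group has weight exactly $\rho W$. Cutting off the leaves of a set cover is thus feasible for the budget $\rho W$. A $\gamma$-approximate solution for the budget $\eta W$ does not cut off $b$. It therefore selects at most $\gamma$ times the optimal number of sets and leaves at most $\sigma k$ elements uncovered, where $\sigma=\frac{\eta-\rho}{1-\rho}$.

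Repeating this on the uncovered elements yields a full cover after at most $1+\ln k/\ln(1/\sigma)$ rounds. Since $\gamma<\ln(1/\sigma)$, the resulting ratio is at most $(1-\varepsilon)\ln k$ for some fixed $\varepsilon>0$ and all large $k$.
\end{proof}

\end{document}
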